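```latex
\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\mevgame}{\texttt{RST-Game}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\C}{\mathcal{C}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{A Sharp Threshold for Exponentially Many Marginal Contributions\\
in Random Matchmaking of Private Transactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A matchmaker auctions $n$ private transactions to $m$ single-minded searchers and returns the revenue to the transaction creators. Rasheed et al.\ divide this revenue by the Shapley value of a game called \mevgame. They construct an instance with $\Omega(2^{\sqrt n})$ unique marginal contributions and suggest that random instances have only polynomially many. We settle this question for the truthful greedy auction with uniformly random bundles of a fixed size $k\ge3$ and i.i.d.\ continuous bids. With high probability, the count is polynomial when $m=O(n)$ and superpolynomial when $m/n\to\infty$. For $m=\alpha\,n\ln n/(k\lambda_k)$, it is $2^{n^{\alpha+o(1)}}$ if $0<\alpha\le1$ and $2^{\Theta(n)}$ if $\alpha>1$. Here $\lambda_k\in[k-2,k-1]$ is the growth rate of an optimization problem on a random tree, and $\lambda_k=k-1-\ln2+o(1)$ as $k\to\infty$. We also show that a large count need not make the game hard: for $\alpha<\lambda_k/(2k-2)$, the exact Shapley value is computable in polynomial time with high probability.
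\end{abstract}

\section{Introduction}

The party that assembles a block can profit from its choice and ordering of transactions. This profit is known as \emph{maximal extractable value} (MEV). \emph{Searchers} look for such profits, and they pay for exclusive access to private transactions. A \emph{matchmaker} sells this access by auction and hands the proceeds back to the \emph{transaction creators}. Since a searcher often needs several transactions together, it is not obvious how much each creator should receive.

Rasheed, Desai, Chaurasia and Gujar~\cite{rdcg} answer with the Shapley value of \mevgame, in which a set of transactions is worth the revenue it would raise on its own. For single-minded searchers, they measure the difficulty of the game by its number $U$ of \emph{unique marginal contributions}. Their Theorem~2 arranges $2\sqrt n$ bundles of size $\sqrt n$ on a grid to obtain $U=\Omega(2^{\sqrt n})$. They regard this behavior as exceptional. They report that $U$ appears polynomial on most random instances (Section~4.3), and they argue that it is $O(n)$ when only a small fraction of the possible bundles receive bids (Section~4.4).

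This paper asks how large $U$ is on a typical instance. No distribution is specified in~\cite{rdcg}, so we take the simplest one: each searcher wants $k$ random transactions and draws its bid independently. In this model the lower bound of $2^{\sqrt n}$ can be raised to $2^{\Omega(n)}$, and no special arrangement is needed. For example, $0.34\,n\ln n$ random bundles of three transactions suffice with high probability. Since $U\le n2^n$ always, this is optimal up to the constant in the exponent.

The cause is a chain reaction. Withdrawing one transaction can unseat a winner. This releases $k-1$ other transactions, each of which can seat a new winner, and so on. We call the resulting tree a \emph{cascade}. The count $U$ ranges over all coalitions, so it is governed by the largest cascade that some coalition can isolate. We determine the growth rate of that cascade and show that it controls $\ln U$ from above and below.

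\medskip\noindent\textbf{Contributions.} In the random model, for fixed $k\ge3$, (i) we determine $U$ through its whole transition from polynomial to exponential, with a sharp threshold at $m=n\ln n/(k\lambda_k)$ (Theorem~\ref{thm:main}); (ii) we show that $\lambda_k=k-1-\ln2+o(1)$ for large $k$ (Theorem~\ref{thm:lambda}); and (iii) we give an exact algorithm for the Shapley value that runs in polynomial time with high probability for $m\le(1-\varepsilon)n\ln n/(2k(k-1))$ (Theorem~\ref{thm:algo}).

The range in (iii) contains instances with $U\ge2^{n^{\beta}}$ for every $\beta<1/4$, and for every $\beta<1/2$ once $k$ is large. The step in~\cite{rdcg} from a large count to a large running time therefore fails even on typical instances. Our lower bounds concern the count only, and we make no claim of computational hardness.

\section{Related Work}

\noindent\textbf{MEV redistribution.} The closest work is~\cite{rdcg}, from which we take the game and the quantity $U$. Mazorra and Della Penna~\cite{mazorra} study Shapley rebates and their exposure to Sybil attacks. We know of no earlier analysis of $U$ on random instances.

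\noindent\textbf{Locality of greedy algorithms.} Nguyen and Onak~\cite{no} introduced query trees for greedy algorithms run in random order. Mansour et al.~\cite{mrvx} showed that these trees have logarithmic size in sparse graphs. Hassidim et al.~\cite{hmv} gave a local implementation of a greedy auction for random bundles of bounded size. Our polynomial bound for $m=O(n)$, and the locality used by our algorithm, follow their ideas. Query trees contain every possible dependency and grow at rate $k-1$. They give neither the exponent $\lambda_k$ nor a lower bound on $U$.

\noindent\textbf{Random temporal graphs.} Reading bid ranks as times turns an instance into a random temporal hypergraph. For graphs, Casteigts et al.~\cite{crrz} found sharp thresholds for reachability along increasing paths, and Broutin et al.~\cite{bkl} studied the lengths of such paths by embedding random trees. A cascade differs from a reachability tree because each transaction may pass the change to only one searcher. This leads to a max-type recursion of the kind surveyed in~\cite{ab}. Our comparison with an ideal tree uses the variable-splitting argument of McDiarmid~\cite{mcd}.

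\section{Preliminaries}

\subsection{Searcher-Matchmaker Auction}

Let $\mathcal T$ be the set of $n$ transactions. Searcher $f$ bids $b_f$ for a bundle $B_f\subseteq\mathcal T$ of size $k$. Throughout, $r=k-1\ge2$. Two searchers are \emph{neighbors} if their bundles meet. For a set $F$ of searchers, $N[F]$ consists of $F$ and its neighbors. We call $F$ \emph{connected} if it is connected under the neighbor relation. A searcher is \emph{earlier} than another if it bids more.

\begin{definition}[Greedy auction~\cite{los}]
In the auction of $T\subseteq\mathcal T$, searcher $f$ is \emph{present} if $B_f\subseteq T$. A present searcher \emph{wins} if none of its earlier neighbors wins. It is \emph{blocked only by $w$} if $w$ is its only earlier winning neighbor. The \emph{price setter} of a winner $w$ is the earliest searcher blocked only by $w$. The winner pays the bid of its price setter, or $0$ if it has none.
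\end{definition}

This is the auction ICA-SM of~\cite{rdcg} for bundles of equal size, with the truthful payments of~\cite{los}.\footnote{Step 9 of Algorithm 1 in~\cite{rdcg}, read literally, lets every earlier searcher disqualify a price setter, whether or not it wins. The two rules agree on the coalitions used for the lower bound in Theorem~\ref{thm:main}(ii), so that bound holds under either reading.}

\subsection{\mevgame\ and Shapley Value}

Let $P(T)$ be the set of price setters in the auction of $T$. A searcher sets at most one price, so the characteristic function of \mevgame\ is $\nu(T)=\sum_{f\in P(T)}b_f$. We write $T-v$ for $T\setminus\{v\}$ and put
\[
U=\bigl|\{\nu(T)-\nu(T-v):v\in T\subseteq\mathcal T\}\bigr|.
\]
We use Owen's formula~\cite{owen} for the Shapley value:
\begin{equation}\label{eq:owen}
\varphi_v(\nu)=\int_0^1\E\bigl[\nu(T_p\cup\{v\})-\nu(T_p)\bigr]\,dp,
\end{equation}
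where $T_p$ contains each transaction other than $v$ independently with probability $p$.

\subsection{Random Instances}

\begin{definition}[Random \mevgame]
The $m$ bundles are independent uniform $k$-subsets of $\mathcal T$. The bids are independent of the bundles and are i.i.d.\ from a distribution on $(0,\infty)$ without atoms. The \emph{demand} is $d=km/n$, the average number of bids per transaction.
\end{definition}

Unless stated otherwise, $k$ is fixed and $n\to\infty$. \emph{With high probability} (w.h.p.) means with probability $1-o(1)$. Constants $c,C>0$ may depend on $k$ and $\varepsilon$ and may change between statements.

Almost surely, no nonzero integer combination of the bids vanishes. Hence $U$ is the number of distinct \emph{marginal vectors} $\mathbf 1_{P(T)}-\mathbf 1_{P(T-v)}\in\{-1,0,1\}^m$. This number depends only on the sequence of bundles in bid order, which is again i.i.d.\ uniform. Whether $f\in P(T)$ does not depend on later searchers. Appending searchers to the sequence therefore never decreases $U$.

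We generate the sequence in continuous time. Each $k$-set \emph{arrives} as a new searcher at rate $1/\binom{n-1}{r}$, independently of the others. Each transaction then receives searchers at rate $1$. Let $U(t)$ be the number of marginal vectors for the searchers that arrive by time $t$. If $d\ge1$, the $m$th arrival occurs at time $(1+o(1))d$ w.h.p. So for fixed $\varepsilon>0$, w.h.p.
\begin{equation}\label{eq:sandwich}
U((1-\varepsilon)d)\le U\le U((1+\varepsilon)d).
\end{equation}
We use the Mecke formula and the Poincar\'e inequality for Poisson processes~\cite{lp}. We also use the fact that, after an adaptive inspection of some bundles during some time intervals, the arrivals in the uninspected region are still Poisson.

\section{Our Approach}

\subsection{Cascades}

Consider the (bundle, bid) pairs $(\{1,2,3\},9)$, $(\{2,4,5\},5)$ and $(\{4,6,7\},2)$. With all seven transactions, the first and third searchers win and the revenue is $5$. Without transaction $1$, only the second wins and the revenue is $2$. Every searcher's outcome has flipped. The next definition describes how such flips spread.

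\begin{definition}[Cascade]
A \emph{cascade} is a finite rooted tree whose levels alternate between transactions and searchers, with a transaction at the root. A transaction has at most one child, which is a searcher whose bundle contains it. The children of a searcher are the other $r$ transactions of its bundle. Arrival times increase away from the root, and no searcher occurs twice.
\end{definition}

A cascade with $j$ searchers has $1+(r-1)j$ leaves, all of them transactions.

The \emph{ideal tree} $\TT$ is what a transaction would see if bundles never overlapped by accident. It starts from one transaction at time $0$. From its birth onward, each transaction receives child searchers at rate $1$, and each such searcher brings $r$ new child transactions. At time $t$, let
\begin{itemize}
\item $Y(t)$ be the number of transactions in $\TT$;
\item $Z(t)$ be the largest number of leaves of a cascade in $\TT$ starting at the root;
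\item $X(t)$ be the number of leaves of the cascade in which each transaction takes its first searcher.
\end{itemize}
Then $X\le Z\le Y$. Both $X$ and $Y$ are Yule processes, with $\E X(t)=e^{(r-1)t}$ and $\E Y(t)=e^{rt}$.

Put $\mu(t)=\E Z(t)$. The leaves of an optimal cascade at time $t$ can be extended independently during $(t,t+u]$, so $\mu(t+u)\ge\mu(t)\mu(u)$. By Fekete's lemma, the limit
\begin{equation}\label{eq:lambda}
\lambda=\lambda_k=\lim_{t\to\infty}\frac{\ln\mu(t)}{t}=\sup_{t>0}\frac{\ln\mu(t)}{t}
\end{equation}
exists. The following two results are proved in the Appendix.

\begin{theorem}\label{thm:lambda}
For every $k\ge3$ we have $k-2\le\lambda_k\le k-1$. As $k\to\infty$, $\lambda_k=k-1-\ln2+o(1)$.
\end{theorem}

\begin{lemma}\label{lem:tail}
For every $\varepsilon>0$ there is $C$ such that, for any $t=t(n)$, w.h.p.\ every cascade formed by the searchers that arrive by time $t$ has at most $Ce^{(\lambda+\varepsilon)t}\ln n$ leaves.
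\end{lemma}

\subsection{Unique Marginal Contributions of Random \mevgame}

\begin{theorem}\label{thm:main}
Fix $k\ge3$. The following hold w.h.p.\ in the random \mevgame\ with demand $d=km/n$.
\begin{enumerate}
\item[(i)] If $d=O(1)$, then $U\le n^{O(1)}$.
\item[(ii)] If $d\to\infty$ and $d\le(\ln n)/\lambda_k$, then $\ln U=e^{(\lambda_k+o(1))d}\ln n$.
\item[(iii)] If $d\ge(1+\varepsilon)(\ln n)/\lambda_k$ for a fixed $\varepsilon>0$, then $U=2^{\Theta(n)}$.
\end{enumerate}
\end{theorem}

By monotonicity, $U$ is superpolynomial whenever $m/n\to\infty$. Taking $d=\alpha(\ln n)/\lambda_k$ in (ii) gives $U=2^{n^{\alpha+o(1)}}$ for $0<\alpha\le1$. Random instances thus pass the value $2^{\sqrt n}$ halfway to the threshold. We prove the upper bounds first, then build a large cascade, and then derive the two lower bounds from it.

\subsubsection{Upper Bounds}

\begin{lemma}\label{lem:upper}
For every $\varepsilon>0$ there is $C$ such that, for any $t=t(n)\ge1$, w.h.p.\ $\ln U(t)\le Ce^{(\lambda+2\varepsilon)t}\ln n$.
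\end{lemma}

\begin{proof}
Fix $v\in T$. We may assume that some searcher wants $v$, since otherwise the marginal vector is zero. Run the auctions of $T$ and $T-v$ side by side. Let $D$ be the set of searchers that win in exactly one of them.

\emph{$D$ forms a cascade.} Call a transaction \emph{split} while it is available in exactly one of the two auctions. Initially only $v$ is split. When $f\in D$ arrives, its bundle is available in exactly one auction, so it contains a split transaction $x$. Attach $f$ to one such $x$. From then on $x$ is unavailable in both auctions, so no other searcher is attached to it. If $x\ne v$, then $x$ became split when an earlier $g\in D$ took it. It was not split when $g$ arrived, so it is one of the $r$ children of $g$. Hence $D$ is the set of searchers of a cascade rooted at $v$.

\emph{The marginal vector is supported near $D$.} Let $F_0=D$ if $D\neq\emptyset$, and otherwise let $F_0$ consist of one searcher that wants $v$. Put $F_{i+1}=N[F_i]$. These sets are connected, and $F_1$ contains every searcher that wants $v$. Suppose that $w\notin F_2$ wins in one auction. Then it wins in both. Its neighbors lie outside $F_1$, so each of them is present in both auctions or in neither, and has the same winning neighbors in both. Thus $w$ has the same price setter in both auctions. Every other winner has its price setter in $F_3$. So the marginal vector is supported on $F_3$.

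\emph{Counting.} Searchers arrive by time $t$ with total intensity $nt/k$, and those meeting a given bundle have intensity at most $kt$. Summing over spanning trees, the Mecke formula bounds the expected number of connected sets of $j$ searchers by
\[
\frac{j^{j-2}}{j!}\cdot\frac{nt}{k}\,(kt)^{j-1}\le n(ekt)^j\le ne^{ktj}.
\]
The number of outside neighbors of such a set is Poisson with mean at most $ktj$. It is at least $y$ with probability at most $e^{2ktj-y}$. Take $y=3ktj+j+2\ln n$ and apply Markov's inequality. With probability $1-O(1/n)$, for all $j\ge1$:
\begin{itemize}
\item every connected set $F$ of size $j$ has $|N[F]|\le4kt(j+\ln n)$;
\item there are at most $n^2(2ekt)^j$ connected sets of size $j$.
\end{itemize}
By the first property and Lemma~\ref{lem:tail}, w.h.p.\ $|F_3|\le j^*=Ct^3e^{(\lambda+\varepsilon)t}\ln n$ for all $v$ and $T$. By the second, $U(t)\le1+\sum_{j\le j^*}n^2(2ekt)^j3^j$. Taking logarithms proves the lemma.
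\end{proof}

Together with \eqref{eq:sandwich} and monotonicity, this proves (i) and the upper bound in (ii). The upper bound in (iii) is the trivial $U\le n2^n$.

\subsubsection{Growing an Induced Cascade}

Fix a horizon $h\to\infty$ with $h=O(\ln n)$, and ignore all later arrivals. Let $V(\C)$ be the set of transactions of a cascade $\C$. We call $\C$ \emph{induced} if no transaction occurs twice in it and every searcher whose bundle lies in $V(\C)$ belongs to $\C$. The \emph{successors} of a searcher in $\C$ are the searchers two levels below it in its subtree.

\begin{lemma}\label{lem:alternate}
Let $\C$ be an induced cascade with root $v$ and at least one searcher. Each searcher of $\C$ wins in exactly one of the auctions of $V(\C)$ and $V(\C)-v$. In that auction, its price setter is its earliest successor, if it has any.
\end{lemma}

\begin{proof}
The top searcher wins the first auction and is absent from the second. Any other searcher of $\C$ has exactly one earlier neighbor in $\C$, namely the searcher that it succeeds. It wins exactly when that neighbor does not, and otherwise it is blocked only by that neighbor.
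\end{proof}

We grow an induced cascade $\C$ while keeping a set $R\supseteq V(\C)$ of \emph{used} transactions. Every searcher revealed so far will have its bundle inside $R$.

A \emph{probe} takes a leaf $x$ of $\C$, a cap $Q$, and a time window $I\subseteq[0,h]$. The window must come after the parent of $x$ and after all windows in which $x$ was watched before. The probe has two steps.
\begin{enumerate}
\item Grow a tree from $x$ during $I$. Watch for searchers whose bundle has one transaction in the current tree and $r$ transactions outside $R$. Attach each one as it arrives, and add its $r$ \emph{new} transactions to the tree and to $R$. Stop early if the tree has more than $Q$ transactions.
\item Reveal all arrivals in $[0,h]$ whose bundle lies in $R$ and contains a new transaction of this probe.
\end{enumerate}
The probe is \emph{clean} if the cap is not exceeded and step 2 finds only the searchers of the tree. A probe adds at most $Q+r$ transactions to $R$ and has three further properties.

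\begin{enumerate}
\item[(P1)] The region watched in step 1 has not been inspected before. Indeed, a watched bundle is not inside $R$, and its only used transaction is either new or is $x$, which was watched only in earlier windows. So while $|R|=o(n)$, each transaction of the tree receives searchers at rate $1-o(1)$. For constant $Q$ and $|I|$, the tree is within total variation distance $o(1)$ of $\TT$ stopped in the same way.
\item[(P2)] Given the past and the tree, the number of additional searchers found in step 2 is Poisson with mean at most $2(Q+r)h(|R|/n)^r$, for large $n$. This is because a given transaction lies in at most $\binom{|R|}{r}$ bundles inside $R$.
\item[(P3)] After a clean probe, any cascade of the tree rooted at $x$ can be attached to $\C$, and $\C$ stays induced. Indeed, a searcher inside the enlarged $V(\C)$ either lies inside the old $V(\C)$ or contains a new transaction. In the second case it belongs to the tree. Its children are in $V(\C)$, so it was attached.
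\end{enumerate}

\begin{lemma}\label{lem:grow}
Fix $0<\varepsilon<1$ and let $2\le t\le h$. Probes with windows in $[0,t]$ produce w.h.p.\ an induced cascade with at least
\[
c\,\min\bigl\{e^{(\lambda-\varepsilon)t}\ln n,\ nh^{-1/r}\bigr\}
\]
leaves, and they end with $|R|\le nh^{-1/r}$.
\end{lemma}

\begin{proof}
\emph{A seed.} Let $j=\lceil(\ln n)/4\rceil$. Take an unused root and probe it in the window $[0,2]$, watching only childless transactions and stopping after $j$ searchers. After $i$ searchers, the next arrives at rate at least $(i+1)/2$. A sum of independent exponentials with these rates, for $0\le i<j$, is distributed as the maximum of $j$ exponentials of rate $1/2$. So we reach $j$ searchers with probability at least $(1-1/e)^j\ge n^{-1/5}$.

Try up to $\sqrt n$ roots. Throughout, $|R|=O(\sqrt n\ln n)$, so by (P2) each trial is clean with probability $1-o(1)$. W.h.p.\ some trial gives an induced cascade with at least $(\ln n)/4$ leaves.

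\emph{Constants.} By \eqref{eq:lambda}, we can choose $\tau$ with $\mu(\tau)>\rho$, where $\rho=e^{(\lambda-\varepsilon)\tau}>1$. Then choose $Q$ large and $\eta\in(0,1)$ small so that
\[
\bigl(1-2(Q+r)\eta^r\bigr)\,\E\bigl[Z(\tau)\mathbf 1_{Y(\tau)\le Q}\bigr]>\rho .
\]

\emph{Rounds.} Cut $(2,t]$ into $\lfloor(t-2)/\tau\rfloor$ consecutive windows of length $\tau$, discarding the remainder. In each round, take the next window and probe, one after another, the leaves that exist at the start of the round. After a clean probe, attach a cascade of its tree with the most leaves. After any other probe, leave $\C$ unchanged. Stop early if the seed or a round ends with at least
\[
L=\frac{\eta(\rho-1)}{2\rho(Q+r)}\,nh^{-1/r}
\]
leaves.

Suppose that every completed round has multiplied the number of leaves by at least $\rho$. Then the completed rounds and the current one make at most $L\rho/(\rho-1)$ probes in total. Hence $|R|\le\eta nh^{-1/r}=o(n)$ throughout the current round.

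By (P1) and (P2), each probe in this round replaces one leaf by between $1$ and $Q$ leaves, with conditional mean at least some constant $\rho'>\rho$. By Azuma's inequality, a round that starts with $\ell$ leaves ends with fewer than $\rho\ell$ with probability at most $e^{-c\ell}$. After $i$ successful rounds we have $\ell\ge\rho^i(\ln n)/4$, so these probabilities sum to $o(1)$. W.h.p.\ we finish with at least $\min\{L,\rho^{\lfloor(t-2)/\tau\rfloor}(\ln n)/4\}$ leaves.
\end{proof}

\subsubsection{Lower Bounds}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}(ii)]
Let $h=(1-\varepsilon)d$ and apply Lemma~\ref{lem:grow} with $t=h-1$. Since $e^{\lambda h}\le n^{1-\varepsilon}$, the first term of the minimum is the smaller one. We obtain $\ell\ge ce^{(\lambda-\varepsilon)h}\ln n$ leaves.

Probe each leaf once more, in the window $(h-1,h]$ with cap $2r+1$. We still have $|R|=O(nh^{-1/r})$. By (P1) and (P2), the following has conditional probability bounded below by a constant: the probe is clean, and its tree consists of exactly one searcher $w_i$ and one successor $f_i$ of $w_i$. Attach all such pairs. W.h.p.\ there are $\Omega(\ell)$ of them.

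For a set $J$ of these pairs, form $\C_J$ by deleting $f_i$ and its $r$ children for every $i\notin J$. This cascade is induced. Consider the marginal vector of the root in the coalition $V(\C_J)$. For $i\in J$, the searcher $f_i$ is the only successor of $w_i$. By Lemma~\ref{lem:alternate}, it is a price setter in one auction and a winner in the other, so its coordinate is nonzero. For $i\notin J$, it is absent from both auctions and its coordinate is zero.

Different sets $J$ therefore give different vectors, and $\ln U(h)\ge ce^{(\lambda-\varepsilon)(1-\varepsilon)d}\ln n$. Since $\varepsilon$ is arbitrary and $d\to\infty$, the claim follows from \eqref{eq:sandwich}.
\end{proof}

This argument cannot give $2^{\Omega(n)}$, because our cascade has only $o(n)$ transactions. To finish, we use the cascade as a switch. Without changing any further winners, it will turn the payments of $\Omega(n)$ other winners on and off.

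\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
Let $t=(1+\varepsilon/3)(\ln n)/\lambda$ and $h=(1+2\varepsilon/3)(\ln n)/\lambda$. By \eqref{eq:sandwich}, it suffices to bound $U(h)$ from below. Apply Lemma~\ref{lem:grow} with a parameter $\varepsilon'$ so small that $(\lambda-\varepsilon')t\ge\ln n$. We obtain an induced cascade $\C$ with root $v$ and $\Omega(nh^{-1/r})$ leaves, whose searchers all arrive by time $t$. Also $|V(\C)|\le|R|\le nh^{-1/r}$.

\emph{The switch.} By Lemma~\ref{lem:alternate}, each leaf is sold in exactly one of the auctions with and without $v$. So there is a set $F$ of $\Omega(nh^{-1/r})$ leaves that are all unsold in one of these auctions and are all sold by time $t$ in the other. Call the two auctions \emph{open} and \emph{closed}, respectively.

\emph{Early winners.} Call a searcher \emph{early} if it arrives in $[0,1]$ and none of its neighbors does. Early searchers have disjoint bundles. Their expected number is at least $e^{-k}n/k$. One additional arrival changes their number by at most $k$, so its variance is $O(n)$ by the Poincar\'e inequality. Thus w.h.p.\ there are $\Omega(n)$ early searchers. At most $|R|=o(n)$ of them meet $R$. Let $M$ be the set of the others.

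\emph{Price setters.} Condition on all probes and on all arrivals in $[0,1]$. For $w\in M$, consider the arrivals in $(1,h]$ whose bundle meets $B_w$ and lies in $B_w\cup V(\C)$. Call $w$ \emph{good} if there is exactly one such arrival $f_w$, and it comes after time $t$ and consists of one transaction of $B_w$ and $r$ transactions of $F$.

The regions considered for different $w$ are disjoint, so these events are independent. The region for $w$ contains no revealed searcher, and its intensity is at most
\[
kh\binom{|V(\C)|+k}{r}\Big/\binom{n-1}{r}=O(1).
\]
After time $t$, only bundles inside $R$ have been inspected. So the part of the region in which $f_w$ must fall is uninspected, and its intensity is
\[
k(h-t)\binom{|F|}{r}\Big/\binom{n-1}{r}=\Omega(1).
\]
Each $w\in M$ is therefore good with probability $\Omega(1)$, and w.h.p.\ there are $\Omega(n)$ good searchers.

\emph{Distinct vectors.} For a set $J$ of good searchers, let $T_J=V(\C)\cup\bigcup_{w\in J}B_w$. Consider the auctions of $T_J$ and $T_J-v$. In both, every $w\in J$ wins, because it has no earlier neighbor. Every other present searcher that meets some $B_w$ with $w\in J$ arrives after time $1$ and loses. So the winners inside $V(\C)$ are as before.

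Let $w\in J$. A searcher that meets $B_w$ and another bundle of $J$ is blocked by two winners. Hence $f_w$ is the only possible price setter of $w$. In the open auction, $f_w$ is blocked only by $w$ and sets its price. In the closed auction, $f_w$ is also blocked by a winner of $\C$ and sets no price. If instead $w\notin J$, then $f_w$ is absent from both auctions.

Thus the coordinate of $f_w$ in the marginal vector is nonzero exactly when $w\in J$. This gives $U(h)\ge2^{\Omega(n)}$.
\end{proof}

\subsection{Computing the Shapley Value Exactly}\label{sec:algo}

The Shapley value is linear in the game, so it can be computed one price at a time without listing the marginal contributions.

\begin{theorem}\label{thm:algo}
Fix $k\ge3$ and $0<\varepsilon<1$, and let $d\le(1-\varepsilon)(\ln n)/(2k-2)$. There is a deterministic algorithm that, w.h.p.\ over the random instance, runs in polynomial time and outputs rationals $c_{v,f}$ such that $\varphi_v(\nu)=\sum_fc_{v,f}b_f$ for every transaction $v$.
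\end{theorem}

\begin{proof}
Let $\chi_{w,f}(T)$ indicate that $w$ wins and has price setter $f$ in the auction of $T$. Then $\nu=\sum_{w,f}b_f\chi_{w,f}$, so it suffices to compute each $\varphi_v(\chi_{w,f})$.

Let $K_w$ be the smallest set of searchers that contains $N[N[\{w\}]]$ and all earlier neighbors of its own members. Deleting the searchers outside $K_w$ does not change which members of $K_w$ win. Hence it does not change $\chi_{w,f}$. Let $H_w$ be the bipartite incidence graph between $K_w$ and the transactions of its bundles. The \emph{excess} of a graph is the least number of edges whose removal leaves a forest.

\emph{Bounded excess suffices.} Give each transaction of $H_w$ a state: absent, unsold, or owned by a specified searcher of $K_w$ that wants it. Impose one constraint for each $g\in K_w$. If no transaction of $B_g$ is absent or owned by an earlier searcher, then $g$ owns all of $B_g$, and otherwise $g$ owns none of it. By induction along the bid order, each coalition has exactly one valid assignment, namely the outcome of its auction.

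The event $\chi_{w,f}=1$ adds three requirements: $w$ owns its bundle, $f$ is blocked only by $w$, and no earlier neighbor of $f$'s target $w$ that precedes $f$ is blocked only by $w$. Each requirement on a searcher involves only the $k$ states in its own bundle.

Weight an absent transaction by $1-p$ and any other by $p$, and fix the presence of $v$ with weight $1$. The two expectations in \eqref{eq:owen} are then sums of products over the factor graph $H_w$. If its excess is $j$, enumerate the states of at most $j$ transactions to break all cycles, and apply dynamic programming to the remaining forest. This is cutset conditioning~\cite{pearl}. It yields the integrand as a polynomial in $p$ with integer coefficients, in time $(n+m)^{O(j+k)}$. We then integrate exactly.

\emph{The excess is bounded.} Let $t=(1-\varepsilon/2)(\ln n)/(2r)$. W.h.p.\ all $m$ searchers arrive by time $t$. Adding searchers only enlarges $H_w$, so we may use all arrivals up to time $t$.

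Fix a transaction $x$, start with $A=\{x\}$, and scan time backward from $t$ to $0$ four times. Whenever a searcher is collected, add its bundle to $A$. Each of the first three scans collects the searchers that meet $A$ as it stood when that scan began. The fourth collects every searcher that meets the current $A$. The collected set contains $N[N[\{w\}]]$ for every $w$ that wants $x$, and it is closed under earlier neighbors. So it contains $K_w$.

W.h.p.\ every transaction lies in $O(\ln n)$ bundles, and then $|A|=O(\ln^3n)$ after three scans. In the fourth scan, $|A|$ is dominated by the sum of that many independent copies of $Y(t)$. Each copy is dominated by $r$ times a geometric variable of mean $e^{rt}=n^{1/2-\varepsilon/4}$. Put $\delta=\varepsilon/5$. Apart from the degree event, $|A|$ exceeds $n^{1/2-\delta}$ with probability $O(n^{-2})$.

A collected searcher raises the excess only if at least two of its transactions are already in $A$, and then by at most $r$. Such searchers appear at rate at most $r|A|^2/(n-1)$. While $|A|\le n^{1/2-\delta}$, their number over the four scans is dominated by a Poisson variable of mean $O(n^{-\delta})$. It exceeds $3/\delta$ with probability $O(n^{-3})$. A union bound over $x$ shows that w.h.p.\ every $H_w$ has excess at most $3r/\delta$.
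\end{proof}

With $d=\alpha(\ln n)/\lambda_k$, Theorem~\ref{thm:algo} covers every $\alpha<\lambda_k/(2k-2)$. By Theorem~\ref{thm:lambda}, this limit is at least $1/4$ and tends to $1/2$ as $k$ grows. In this range w.h.p.\ $U=2^{n^{\alpha+o(1)}}$, and yet the exact Shapley value takes polynomial time.

\section{Conclusion}

For random bundles of a fixed size $k\ge3$ and continuous bids, \mevgame\ has polynomially many unique marginal contributions only when the number of searchers is linear. The count becomes exponential at $n\ln n/(k\lambda_k)$ searchers. Exact redistribution nevertheless stays tractable up to a constant fraction of this threshold.

\medskip\noindent\textbf{Future Work.} We do not know a closed form for $\lambda_k$, or whether the Shapley value is hard on average beyond the range of Theorem~\ref{thm:algo}. Bundles of size two, whose cascades do not branch, need a separate analysis. So do markets in which some transactions are much more popular than others.

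\appendix

\section{Proving the Bound on Cascade Size}

Let $S(u)$ be a sum of $r$ independent copies of $Z(u)$. The root of $\TT$ either stays a leaf or chooses one of its searchers. Index these searchers by the time $u$ that remains after their arrival. Then $Z(t)$ has the law at time $t$ of the process that starts at $1$ and, at rate $1$, replaces its value $z$ by $\max\{z,S(u)\}$, where $u$ is the current time and $S(u)$ is sampled afresh. Put $m_q(t)=\E Z(t)^q$, which is finite because $Z\le Y$. With $S(t)$ and $Z(t)$ independent, we get
\begin{align}
\mu'(t)&=r\mu(t)-\E\min\{Z(t),S(t)\},\label{eq:ode}\\
m_q(t)&\le1+\int_0^t\E S(u)^q\,du.\label{eq:moment}
\end{align}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
\emph{An exponential tail in the ideal tree.} Let $\gamma=\lambda+\varepsilon$. Define $a_0=a_1=1$, and for $q\ge2$ let
\[
a_q=(1+1/\varepsilon)\sigma_q,\qquad
\sigma_q=\sum_{\substack{q_1+\dots+q_r=q\\0\le q_i<q}}a_{q_1}\cdots a_{q_r}\ge1.
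\]
We claim that $m_q(t)\le q!\,a_qe^{q\gamma t}$. For $q=1$ this follows from \eqref{eq:lambda}. For $q\ge2$, the multinomial theorem and induction give
\[
\E S(u)^q\le rm_q(u)+q!\,\sigma_qe^{q\gamma u}.
\]
Since $\lambda\ge r-1$ and $r\ge2$, we have $q\gamma-r\ge\varepsilon$. Gr\"onwall's inequality applied to \eqref{eq:moment} now gives
\[
m_q(t)\le e^{rt}+q!\,\sigma_q\int_0^te^{r(t-u)+q\gamma u}\,du\le\bigl(1+q!\,\sigma_q/\varepsilon\bigr)e^{q\gamma t},
\]
which proves the claim.

The formal series $A(z)=\sum_{q\ge1}a_qz^q$ is the unique solution with $A(0)=0$ of
\[
A=z+(1+1/\varepsilon)\bigl((1+A)^r-1-rA\bigr).
\]
By the implicit function theorem it converges near $0$, so $a_q\le C^q$ for some $C$. Hence $\E\exp\bigl(Z(t)/(2Ce^{\gamma t})\bigr)\le2$, and
\begin{equation}\label{eq:tail}
\Pr\bigl[Z(t)>4Ce^{\gamma t}\ln n\bigr]\le2n^{-2}.
\end{equation}

\emph{Comparison with the instance.} Fix $v$ and $z$. We show that the instance has a cascade rooted at $v$ with at least $z$ leaves with probability at most $\Pr[Z(t)\ge z]$.

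Cut $[0,t]$ into equal slots. As their length tends to $0$ with $n$ fixed, the probability that two arrivals share a slot tends to $0$. Let $\xi_{B,i}$ indicate that bundle $B$ arrives in slot $i$. These are independent Bernoulli variables with a common mean $p$.

Form a deterministic tree rooted at $v$ as follows. A transaction $x$ has one child labelled $(B,i)$ for each $B\ni x$ and each slot $i$ later than the slot of its parent. That child has the transactions of $B-x$ as its own children. Call it \emph{active} if $\xi_{B,i}=1$. Let $\mathcal E$ be the event that this tree contains a cascade from the root with at least $z$ leaves whose searcher nodes are active and have distinct labels. Unless two arrivals share a slot, a cascade of this size in the instance implies $\mathcal E$.

Take the labels one at a time, and replace the shared variable of a label by independent copies, one for each node that carries it. Each cascade counted by $\mathcal E$ uses at most one of these nodes. So, given all other variables, either $\mathcal E$ is already decided, or it occurs exactly when some node of a certain nonempty set is active. In the second case its conditional probability is $p$ before the replacement and at least $p$ after it. Thus $\Pr[\mathcal E]$ never decreases.

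In the end all nodes are independent, and the active subtree at the root can be embedded in $\TT$. To do so, label the root of $\TT$ by $v$, give each searcher of $\TT$ a uniform bundle containing the label of its parent, and keep the first child for each allowed pair of bundle and slot. Hence $\Pr[\mathcal E]\le\Pr[Z(t)\ge z]$. The lemma follows from \eqref{eq:tail} and a union bound over $v$.
\end{proof}

\section{Proving the Estimates for $\lambda_k$}

\begin{proof}[Proof of Theorem~\ref{thm:lambda}]
The bounds $r-1\le\lambda\le r$ follow from $X\le Z\le Y$. Now let $r\to\infty$, so that $O(\cdot)$ hides only absolute constants. Supermultiplicativity and \eqref{eq:ode} give
\begin{equation}\label{eq:ratio}
e^{(r-1)u}\le\mu(t+u)/\mu(t)\le e^{ru}.
\end{equation}
By \eqref{eq:moment}, Gr\"onwall's inequality and \eqref{eq:ratio}, for $r\ge3$,
\[
m_2(t)\le e^{rt}+r(r-1)\int_0^te^{r(t-u)}\mu(u)^2\,du
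\le\Bigl(1+\frac{r(r-1)}{r-2}\Bigr)\mu(t)^2\le3r\mu(t)^2.
\]

\emph{$Z/\mu$ is close to a Gamma variable.} Let $\theta=1/(r-1)$ and $\tau=r^{-1/2}$. The martingale $\bar X(u)=X(u)e^{-(r-1)u}$ converges to a Gamma variable $G$ of shape $\theta$ and mean $1$~\cite{an}. Since $G$ has variance $r-1$, the branching property gives $\E(\bar X(\tau)-G)^2=(r-1)e^{-(r-1)\tau}$.

Extend each of the $X(\tau)$ leaves optimally for a further time $t$. This gives a cascade with $Z^-\le Z(t+\tau)$ leaves, where $Z^-$ is a sum of $X(\tau)$ independent copies of $Z(t)$. Its mean $a=e^{(r-1)\tau}\mu(t)$ is at least $e^{-\tau}\mu(t+\tau)$ by \eqref{eq:ratio}. Therefore
\[
\E\Bigl|\frac{Z(t+\tau)}{\mu(t+\tau)}-\frac{Z^-}{a}\Bigr|\le2\tau,
\qquad
\E\Bigl(\frac{Z^-}{a}-\bar X(\tau)\Bigr)^2\le3re^{-(r-1)\tau}.
\]
So for every $t\ge\tau$, the variable $W=Z(t)/\mu(t)$ can be coupled with $G$ so that $\E|W-G|\le\delta$, where $\delta=O(r^{-1/2})$ does not depend on $t$.

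\emph{The growth rate.} Take independent copies $(W_i,G_i)$ of this coupling for $0\le i\le r$. By \eqref{eq:ode},
\[
\mu'(t)/\mu(t)=r-\E\min\{W_0,\,W_1+\dots+W_r\}.
\]
Replacing $W_0$ by $G_0$ changes the expectation by at most $\delta$. Next let $\Delta=\sum_{i=1}^r|W_i-G_i|$. Replacing the other $W_i$ by $G_i$ changes it by at most
\[
\E\min\{G_0,\Delta\}\le\E\sqrt{G_0}\;\E\sqrt\Delta
\le\sqrt{r-1}\,\frac{\Gamma(\theta+1/2)}{\Gamma(\theta)}\,\sqrt{r\delta}=O(\sqrt\delta).
\]
The sum $G_0+\dots+G_r$ has mean $r+1$. The ratio of $G_0$ to this sum is independent of the sum and has the $\mathrm{Beta}(\theta,1+\theta)$ law, whose density is $(1+o(1))\,\theta x^{\theta-1}(1-x)^\theta$. Since $(r+1)\theta\to1$, dominated convergence gives
\[
\E\min\{G_0,\,G_1+\dots+G_r\}\longrightarrow\int_0^1\frac{\min\{x,1-x\}}{x}\,dx=\ln2.
\]
Thus $\mu'(t)/\mu(t)=r-\ln2+o(1)$ uniformly in $t\ge\tau$. Integrating and using \eqref{eq:lambda} yields $\lambda_k=k-1-\ln2+o(1)$.
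\end{proof}

\end{document}
```

One correction to the wording in the proof of Theorem 3: the third requirement for $\chi_{w,f}=1$ should read "no neighbor of $w$ that lies between $w$ and $f$ in the bid order is blocked only by $w$." The statement and the rest of the proof are unchanged.
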